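# A Jump in the Minimax Rate for Sequential Estimation of Phase Portraits near Generic Hyperbolic Attractors in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schötz and Siebel showed, for two sampling schemes, that estimating a $\beta$-smooth model function $f$ of an ordinary differential equation in $\mathbb R^d$ from $n$ noisy observations incurs a squared error of order at least $n^{-2\beta/(2(\beta+1)+d)}$. We ask how much of this bound survives when exactly known initial conditions and observation times are chosen sequentially. We use uniform loss, noise conditions that include the Gaussian case, and a small Hölder ball around a known smooth field $f_0$. For the speed $|f|$, the bound holds whenever $f_0$ is not identically zero on the domain of interest. For the direction $f/|f|$, it can fail. Let $d=3$ and let the domain lie in the basin of a chaotic hyperbolic attractor of $f_0$. Set $\beta_*=2+\inf|\chi_s|/\chi_u$, where $\chi_s<0<\chi_u$ are the Lyapunov exponents of a periodic orbit of the attractor. Up to logarithms, the minimax rate for the direction is $n^{-2\beta/(2\beta+5)}$ if $1\le\beta<\beta_*$. For generic $f_0$, it is $n^{-2\beta/3}$ if $\beta>\beta_*$. The latter is the rate of interpolation from $n$ exact function values.

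## 1 Introduction

**Motivation.** The model function of an ordinary differential equation (ODE) $\dot u=f(u)$ carries two kinds of information. Its direction $f/|f|$ determines the orbits, that is, the phase portrait. Its speed $|f|$ determines how fast they are traversed. Schötz and Siebel [SS24] studied the estimation of $f$ from many short trajectories (the stubble model) and from few long ones (the snake model). In both cases they obtained the lower bound
$$n^{-\frac{2\beta}{2(\beta+1)+d}}\tag{1}$$
for the squared error.

Initial conditions are known exactly in their model. In a chaotic system, a polynomially small change of $f$ can then become visible after logarithmic time. So is (1) a limit of the estimation problem, or only of these two sampling schemes? The answer differs for speed and direction.

**Model.** Let $U^f_t(x)$ be the solution at time $t$ that starts in $x$. We observe
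$$Y_i=U^f_{t_i}(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$
where $x_i\in\mathbb R^d$ and $t_i\ge0$ may depend on earlier observations. The unknown $f$ lies in a Hölder ball around a smooth field $f_0$. No other structure, such as a conservation law, is imposed on $f$.

**Related Work.** Schötz [Sch26] gave estimators that attain (1). Henneuse [Hen25] obtained rates that are minimax up to logarithms for noisy trajectories with random initial conditions. Yi, Balakrishnan and Mena [YBM26] obtained interpolation-type rates for time-dependent fields, but from positions observed without noise. Sensitive dependence is known to help with estimating the state of a chaotic system [Ber91, Lal99]. In ordinary regression over Hölder classes, sequential design does not improve the minimax exponent [CWN05]. To our knowledge, the threshold found here is new.

**Tools from Dynamics.** The regularity of stable foliations is governed by ratios of contraction and expansion rates [HPS77]. Periodic orbits generically obstruct higher regularity [Has94, HW99], and our genericity proof follows that idea. Rescaling the stable bundle along unstable curves is related to the templates of Tsujii and Zhang [TZ23]. Our search for initial conditions adapts the escape-time method of Nusse and Yorke [NY89]. The hypotheses in Appendix B are a coordinate-free version of the pulses in [SS24].

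**Contributions.** The following rates concern squared uniform loss and sequential designs, and are sharp up to logarithms.

**For the speed:** In every dimension, (1) is the minimax rate on every Hölder ball around every smooth $f_0$ that is not identically zero on the domain of interest (Theorem 3.1).

**For the direction:** Let $d=3$, and let the domain of interest lie in the basin of a chaotic hyperbolic attractor of $f_0$. On sufficiently small balls, the minimax rate is
$$n^{-\frac{2\beta}{2\beta+5}}\quad\text{if }1\le\beta<\beta_*,\qquad\qquad n^{-\frac{2\beta}{3}}\quad\text{if }\beta>\beta_*\text{ and }f_0\text{ is generic}$$
(Theorems 4.3 and 4.4). At $\beta_*$, the exponent jumps from below $1$ to above $4/3$. We do not treat $\beta=\beta_*$, and we do not know whether a non-sequential design attains the fast rate.

**Overview.** Section 2 defines the model. Sections 3 and 4 state the results for speed and direction. Appendix A collects analytical tools, and Appendix B proves a general lower bound. Appendices C and D contain the proofs of the main results.

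## 2 General Model

### 2.1 Model Definition

**Notation 2.1.**

1. We write $|\cdot|$ for Euclidean and operator norms, and $B(x,r)$ for open balls. The domain of interest is $Q=[0,1]^d$.
2. For $a>0$, let $\ell$ be the largest integer strictly below $a$. Then $[G]_a$ is the $(a-\ell)$-Hölder constant of $D^\ell G$, and $\|G\|_a$ is the maximum of $[G]_a$ and the sup-norms of $G,\dots,D^\ell G$. We call $G$ of class $C^a$ if this norm is locally finite.
3. $C_b^\infty$ is the Fréchet space of vector fields with bounded derivatives of all orders $k\geq0$.
4. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the unknown $f$. We write $A\asymp B$ if $cB\le A\le CB$.

Let $\beta\ge1$, $f_0\in C_b^\infty$ and $\eta>0$. The parameter class is
$$\mathcal N=\mathcal N(f_0,\eta)=\{f\colon\mathbb R^d\to\mathbb R^d\mid\|f-f_0\|_\beta\le\eta\}.$$
A *design* chooses $(x_i,t_i)\in\mathbb R^d\times[0,\infty)$ in (2) as a measurable function of $Y_1,\dots,Y_{i-1}$. Repetitions are allowed. This includes the sampling schemes of [SS24].

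The noise variables are independent and centered with common law $P^\varepsilon$. The following conditions are assumed throughout. Both hold for nondegenerate Gaussian noise, and the first is the one used in [SS24].

**Assumption 2.2.**

- **Noise:** $\mathrm{KL}(v+P^\varepsilon,v'+P^\varepsilon)\le C|v-v'|^2$ for all $v,v'\in\mathbb R^d$.
- **SubGaussian:** $\mathbf E\exp(v\cdot\varepsilon_1)\le\exp(C|v|^2)$ for all $v\in\mathbb R^d$.

### 2.2 Target: Speed and Direction

Set $\mathrm{spd}(v)=|v|$ and $\mathrm{dir}(v)=v/|v|$, with $\mathrm{dir}(0)=0$. For $\Psi\in\{\mathrm{spd},\mathrm{dir}\}$, define
$$R_n(\Psi,\mathcal N)=\inf_{\text{design},\,\hat\Psi}\ \sup_{f\in\mathcal N}\ \mathbf E_f\Big[\sup_{x\in Q}|\hat\Psi(x)-\Psi(f(x))|^2\Big].$$
The design and the estimator may depend on $\mathcal N$.

## 3 Speed

**Theorem 3.1.** Let $d\ge1$, $\beta\ge1$ and $\eta>0$. Assume that $f_0\in C_b^\infty$ is not identically zero on $Q$. Then, for large $n$,
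$$c\,n^{-\frac{2\beta}{2(\beta+1)+d}}\le R_n(\mathrm{spd},\mathcal N)\le C\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2(\beta+1)+d}}.$$
If $\eta<\min_Q|f_0|$, the upper bound also holds for $R_n(\mathrm{dir},\mathcal N)$.

**Remark 3.2.**

1. **Mechanism.** A displacement along an orbit is never amplified by more than a constant factor. Hence neither long observation times nor sequential design can improve (1) for $f$ itself.
2. **Regular Dynamics.** Let $d\ge2$, and suppose that $DU_t^{f_0}$, $t\ge0$, is uniformly bounded on an open subset of $Q$ where $f_0\neq0$. Then Proposition B.1 gives the same lower bound for the direction, for every $\beta$.

The proof is in Appendix C.

## 4 Direction

### 4.1 Model

Let $d=3$. The displacements that the flow does not amplify form the subspace
$$E_f(x)=\Big\{v\in\mathbb R^3\ \Big|\ \sup_{t\ge0}|DU^f_t(x)v|<\infty\Big\},$$
which contains $f(x)$.

**Assumption 4.1.**

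- **Attractor:** The flow of $f_0$ has a compact invariant set $\Lambda$ that contains a dense orbit and no zero of $f_0$. There is an open $W\supset\Lambda$ with $U_t(\overline W)\subset W$ for $t>0$ and $\bigcap_{t\ge0}U_t(W)=\Lambda$. Over $\Lambda$, there is a continuous invariant splitting $E^s\oplus\mathbb Rf_0\oplus E^u$ into three lines, with $E^s$ contracted and $E^u$ expanded at uniform exponential rates. The basin of $\Lambda$ contains $Q$.

Under Attractor, $E_{f_0}(x)$ is a plane throughout the basin. We call it the *stable plane*. For a periodic orbit $\mathcal O\subset\Lambda$ with Lyapunov exponents $\chi_s<0<\chi_u$, set
$$\beta(\mathcal O)=2+\frac{|\chi_s|}{\chi_u},\qquad\beta_*=\inf_{\mathcal O\subset\Lambda}\beta(\mathcal O)\in(2,\infty).$$

- **Rough:** For every periodic orbit $\mathcal O\subset\Lambda$, every $p\in\mathcal O$ and every $a>\beta(\mathcal O)-1$, the restriction of $E_{f_0}$ to the strong unstable manifold of $p$ is not of class $C^a$ on any neighborhood of $p$.

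Fields satisfying Attractor form a nonempty open subset of $C_b^\infty$. For an example, suspend Plykin's attractor [Ply74] in a solid torus in $\mathbb R^3$ and rescale; see also [Kuz12].

**Proposition 4.2.** Rough holds on a residual, hence dense, subset of the fields satisfying Attractor.

The proof is in Appendix D.3.

### 4.2 Below the Threshold

**Theorem 4.3.** Assume Attractor and $1\le\beta<\beta_*$. Then, for every $\eta>0$ and large $n$,
$$R_n(\mathrm{dir},\mathcal N)\ge c\,n^{-\frac{2\beta}{2\beta+5}}.$$

*Idea of the proof.* A perturbation tangent to the stable planes is not amplified. But these planes are only known to be $C^\gamma$ for $\gamma<\beta_*-1$, so such a perturbation may be too rough for $\mathcal N$. We therefore first change $f_0$ along the forward orbit of a small disc. Where this tube has thickness $s$, the change has size $s^{\gamma+1}$ and varies at scale $s$. It is thus small in $C^\beta$ for $\beta<\gamma+1$. It makes the stable planes $C^\infty$ near the disc. The proof is in Appendix D.1.

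### 4.3 Above the Threshold

**Theorem 4.4.** Assume Attractor, Rough and $\beta>\beta_*$. Then, for every sufficiently small $\eta>0$ and large $n$,
$$c\,n^{-\frac{2\beta}3}\le R_n(\mathrm{dir},\mathcal N)\le C\Big(\frac{\log^5n}{n}\Big)^{\frac{2\beta}3}.$$
The design for the upper bound uses only times $t_i\le C\log n$.

*Idea of the proof.* By comparing the times at which nearby trajectories separate, we find $E_f(x)$ to any polynomial accuracy from $O(\log^3n)$ observations. This gives one of the two angles of $f(x)$. The second comes from the roughness of $E_f$: at suitable points, a $C^\beta$ field that is nearly tangent to $E_f$ must be nearly parallel to $f$. We locate one such point in each cell of a grid and interpolate. The proof is in Appendix D.2.

### 4.4 Combined Bounds

Theorems 3.1, 4.3 and 4.4 and Proposition 4.2 give the following.

**Corollary 4.5.** For a residual set of fields $f_0$ satisfying Attractor, every $\beta\ge1$ with $\beta\ne\beta_*$, and all sufficiently small $\eta>0$,
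$$\lim_{n\to\infty}\frac{\log R_n(\mathrm{spd},\mathcal N)}{-\log n}=\frac{2\beta}{2\beta+5},\qquad
\lim_{n\to\infty}\frac{\log R_n(\mathrm{dir},\mathcal N)}{-\log n}=\begin{cases}\dfrac{2\beta}{2\beta+5},&\beta<\beta_*,\\[2mm]\dfrac{2\beta}3,&\beta>\beta_*.\end{cases}$$

**Remark 4.6.**

1. **Dissipation.** Stronger contraction relative to expansion makes the stable planes smoother and raises $\beta_*$.
2. **Initial Conditions.** The design in Theorem 4.4 places initial conditions with precision $n^{-C}$. The proof relies on the assumption, shared with [SS24], that they are known exactly.

## A Analytical Results

### A.1 Hyperbolic Attractors

Assume Attractor and write $U_t=U_t^f$. If $E_f(x)$ is a plane, let $S_t(x)$ be the factor by which $DU_t(x)$ multiplies areas in it. Define $J_t(x)$ by
$$\operatorname{dist}\big(DU_t(x)v,E_f(U_tx)\big)=J_t(x)\operatorname{dist}(v,E_f(x)).$$
Both are multiplicative along orbits, and $\det DU_t=J_tS_t$. We use the following standard facts; see [FH19] for the general theory.

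**(H1) Persistence of invariant cones.** There are $\eta_0>0$ and a compact subset $\mathcal M$ of the basin, with $\Lambda\cup Q$ in its interior, such that the following holds whenever $\|f-f_0\|_2\le\eta_0$. The set $\mathcal M$ is forward invariant. For $x\in\mathcal M$ and $t\ge0$, the space $E_f(x)$ is a plane, and
$$|f(x)|\ge c,\qquad\big|DU_t(x)|_{E_f(x)}\big|\le C,\qquad J_t(x)\ge ce^{ct},\qquad S_t(x)\le Ce^{-ct}.$$

**(H2) Periodic orbits.** The periodic orbits of $\Lambda$ are countably many and dense in $\Lambda$. The invariant probability measures on them are weakly dense among all invariant probability measures on $\Lambda$ [Sig72]. Each stable manifold $W^s(\mathcal O)$ is a dense leaf of the foliation of the basin tangent to $E_{f_0}$. The attractor and its periodic orbits persist under $C^1$-small perturbations, and compact pieces of their invariant manifolds vary continuously in $C^1$.

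**(H3) Section theorem** [HPS77, §3]. Let $f=f_0$ and $\gamma\ge1$. If $\sup_{\mathcal M}S_tJ_t^{\gamma-1}\to0$ as $t\to\infty$, then $E_{f_0}$ is $C^\gamma$ on the basin. This is the $C^r$ section theorem for the bundle of planes containing $f_0$. Pulling back by $U_t$ contracts its fibers near $E_{f_0}$ by a factor $CS_t/J_t$, while $|DU_t|\le CJ_t$ by Lemma A.1(i).

The cofactor matrix is characterized by $\operatorname{cof}(A)(u\times v)=Au\times Av$.

**Lemma A.1.** Let $f,g$ be as in (H1) and $x,y\in\mathcal M$.

(i) $|DU_t(x)|+|\operatorname{cof}DU_t(x)|\le CJ_t(x)$ and $|DU_t(x)^{-1}|\le C/S_t(x)$. If $v\notin E_f(x)$, then the angle between $DU_t(x)v$ and $E_f(U_tx)$ is at least $c$ for large $t$.

(ii) There is $\theta>0$ such that $\angle(E_f(x),E_g(y))\le C(|x-y|+\|f-g\|_2)^\theta$.

(iii) $E_{f_0}$ is $C^\gamma$ for all $\gamma<\beta_*-1$.

(iv) $\Lambda$ has empty interior.

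*Proof.* (i) With respect to $E_f\oplus E_f^\perp$, the map $DU_t$ is block triangular. Its off-diagonal block has norm at most $C\sum_{0\le k\le t}J_k\le CJ_t$. Thus its largest singular value is at most $CJ_t$. The second is at most $C$, because $DU_t$ is bounded on a plane. This bounds the cofactor matrix, and division by $J_tS_t$ bounds the inverse. The last claim follows from $|DU_tv|\le C|v|+CJ_t\operatorname{dist}(v,E_f(x))$.

(ii) Set $\delta=|x-y|+\|f-g\|_2$. For a unit vector $v\in E_f(x)$, Grönwall's inequality gives
$$ce^{ct}\operatorname{dist}(v,E_g(y))\le|DU^g_t(y)v|\le C+Ce^{Ct}\delta.$$
For $0<\delta<1$, choose $t$ with $e^{Ct}\delta=1$.

(iii) The integral of $\log S_1+(\gamma-1)\log J_1$ for the measure on a periodic orbit is $\chi_s+(\gamma-1)\chi_u\le-c$. By (H2), this bound holds for all invariant probability measures on $\mathcal M$, since they are carried by $\Lambda$. Weak limits of empirical measures of long orbit segments are invariant. Hence $S_tJ_t^{\gamma-1}\to0$ uniformly, and (H3) applies.

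(iv) Otherwise the interior of $\Lambda$ contains a periodic orbit $\mathcal O$, and so $W^s(\mathcal O)\subset\Lambda$. By (H2), $\Lambda$ then equals its basin. It would be both open and compact in $\mathbb R^3$. ∎

### A.2 Rescaling and Interpolation

**Lemma A.2.** There is $c_1>0$ with the following property. Let $f$ be as in (H1), with $\|f\|_b\le L$ for some $b\ge2$. Let $x\in\mathcal M$, $0\le s\le t$ and $|\xi|\le c_1$.

(i) Set $y=x+\xi/J_t(x)$. The map $\xi\mapsto U_t(y)$ has $\|\cdot\|_b\le C_{b,L}$, and $|U_sy-U_sx|\le Ce^{-c(t-s)}|\xi|$.

(ii) Set $y=U_{-t}(U_tx+S_t(x)\xi)$. The map $\xi\mapsto y$ has $\|\cdot\|_b\le C_{b,L}$, and $|U_sy-U_sx|\le Ce^{-cs}|\xi|$.

In both cases, if $y\in\mathcal M$, then $J_t(y)\asymp J_t(x)$ and $S_t(y)\asymp S_t(x)$.

*Proof.* The case $t<1$ is clear. Otherwise write $t=Nh$ with $N\in\mathbb N$ and $h\in[1,2]$. For (i), set $F=U_h$, $z=x$ and $a_k=J_{kh}(x)$. For (ii), set $F=U_{-h}$, $z=U_tx$ and $a_k=S_{t-kh}(x)/S_t(x)$. By (H1) and Lemma A.1(i), for $j\le k\le N$,
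$$|DF^{k-j}(F^jz)|\le Ca_k/a_j,\qquad ce^{c(k-j)}\le a_k/a_j\le Ce^{C(k-j)}.$$

Let $q_k=a_k/a_N$, $G_k(\xi)=F^k(z+\xi/a_N)$ and $e_k=|G_k(\xi)-G_k(0)|$. Variation of constants gives
$$e_k\le Cq_k|\xi|+C\sum_{j<k}(q_k/q_j)e_j^2.$$
Since $\sum_jq_j\le C$, induction yields $e_k\le Cq_k|\xi|$ if $c_1$ is small. This proves the distance bounds. It also gives $\sum_ke_k\le C$, so the discrete Grönwall inequality yields $|DF^{k-j}(G_j(\xi))|\le Cq_k/q_j$. In particular, $|DG_k|\le Cq_k$.

Let $\ell$ be the largest integer strictly below $b$. We show $|D^iG_k|\le Cq_k^i$ by induction on $i\le\ell$. For $i\ge2$, we have $D^iG_0=0$, and the chain rule gives
$$D^iG_{k+1}=DF(G_k)D^iG_k+O(q_k^i).$$
Hence $|D^iG_k|\le C\sum_{j<k}(q_k/q_j)q_j^i\le Cq_k^i$. The difference $D^\ell G_k(\xi)-D^\ell G_k(\xi')$ obeys the same recursion with remainder $O(q_k^b|\xi-\xi'|^{b-\ell})$. Thus $[G_N]_b\le C$.

Finally, $\log J_h$ and $\log S_h$ are Hölder continuous by Lemma A.1(ii). Their differences along the two orbits therefore have bounded sums. ∎

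**Lemma A.3.** Partition $Q$ into cubic cells of sufficiently small side $r$. If $\|G\|_\beta\le L$ and every cell contains a point where $|G|\le\epsilon$, then $\sup_Q|G|\le C(\epsilon+Lr^\beta)$.

*Proof.* On a block of $K^d$ cells, a Taylor polynomial $P$ approximates $G$ within $CL(Kr)^\beta$. Equivalence of norms on polynomials gives $|DP|\le C\sup|P|/(Kr)$ there. Hence $\sup|P|\le\epsilon+CL(Kr)^\beta+(C/K)\sup|P|$. Fix $K\ge2C$. ∎

## B Lower Bounds in General

**Proposition B.1.** Let $d\ge1$, $\|f_1\|_\beta<\infty$ and $z\in(0,1)^d$. Suppose that $f_1$ and a vector field $w$ are $C^\infty$ near $z$, that $f_1(z)\ne0$, and that
$$|DU_t^{f_1}(x)w(x)|\le C\qquad\text{for all }t\ge0\text{ and all }x\text{ near }z.\tag{3}$$
Let $\Psi\in\{\mathrm{spd},\mathrm{dir}\}$ satisfy $D\Psi(f_1(z))w(z)\ne0$. Then, for every $\eta>0$ and large $n$,
$$R_n(\Psi,\mathcal N(f_1,\eta))\ge c\,n^{-\frac{2\beta}{2(\beta+1)+d}}.$$

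*Proof.* **Hypotheses.** Choose $M\ge cr^{-d}$ disjoint balls $B_k=B(z_k,r)$ in a small fixed neighborhood of $z$. Let $\varphi$ be smooth and compactly supported in $B(0,1)$, with $\varphi(0)=0$ and $\nabla\varphi(0)=f_1(z)$. Let $\Theta_s$ be the local flow of $w$. For a small constant $\lambda>0$, set
$$g_k(x)=\Theta_{\lambda r^{\beta+1}\varphi((x-z_k)/r)}(x)\quad\text{on }B_k,\qquad g_k(x)=x\quad\text{elsewhere}.$$
In the variable $\xi=(x-z_k)/r$, this map is the identity plus a term whose derivatives of each order are $O(\lambda r^\beta)$. So $g_k$ is a diffeomorphism.

Define $f^{(k)}=(Dg_k\,f_1)\circ g_k^{-1}$. The difference $f^{(k)}-f_1$ is supported in $B_k$, and its $\xi$-derivatives are also $O(\lambda r^\beta)$. Hence $\|f^{(k)}-f_1\|_\beta\le C\lambda\le\eta$.

**Separation.** We have
$$f^{(k)}(z_k)-f_1(z_k)=\lambda r^\beta\,(f_1(z)\cdot f_1(z_k))\,w(z_k).$$
Thus the two values of $\Psi$ at $z_k$ differ by at least $cr^\beta$.

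**Divergence.** The flow of $f^{(k)}$ is $g_k\circ U_t^{f_1}\circ g_k^{-1}$. For $x\in B_k$, the points $x$ and $g_k^{-1}x$ are joined by an integral curve of $w$ of duration $O(r^{\beta+1})$. By (3), for all $x$ and all $t\ge0$,
$$|U^{f^{(k)}}_t(x)-U^{f_1}_t(x)|\le Cr^{\beta+1}\big(\mathbf 1_{B_k}(x)+\mathbf 1_{B_k}(U^{f_1}_tx)\big).$$
The chain rule for divergences, Noise and the disjointness of the balls give, for every design,
$$\sum_k\mathrm{KL}(\mathbf P_{f_1},\mathbf P_{f^{(k)}})\le C\,\mathbf E_{f_1}\sum_{i,k}|U^{f^{(k)}}_{t_i}(x_i)-U^{f_1}_{t_i}(x_i)|^2\le Cnr^{2\beta+2}.$$
For $r=cn^{-1/(2\beta+2+d)}$, some $k$ has divergence at most $1/2$. The two-point bound [Tsy09, Theorem 2.2] then shows that, under one of the two hypotheses, the error is at least half the separation with probability at least $1/4$. ∎

## C Proofs for Section 3

A *reading* of $U_t(x)$ is the mean of $N$ observations at $(x,t)$. By SubGaussian and a union bound, with probability at least $1-n^{-\beta}$ all readings taken by a design have error at most $C\sqrt{\log(n)/N}$. Our estimators have bounded loss, so the complementary event contributes $O(n^{-\beta})$ to the risk, which is negligible.

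Minimizers over $\mathcal N$ are taken up to an arbitrarily small error, within a countable subset that is dense for locally uniform convergence. This makes them measurable.

*Proof of Theorem 3.1.* For the lower bound, apply Proposition B.1 with $f_1=w=f_0$. Condition (3) holds because $DU_t(x)f_0(x)=f_0(U_tx)$.

The upper bound uses a variant of the stubble estimator of [Sch26]. Partition $Q$ into cells of side $r\asymp(\log(n)/n)^{1/(2\beta+2+d)}$. For each center $x$, take readings at times $r,2r,\dots,\lceil\beta\rceil r$, with $N\asymp nr^d$. Their errors are $O(r^{\beta+1})$.

Interpolate these readings and $U_0(x)=x$ by a polynomial in $t$. Since $t\mapsto U_t(x)$ is bounded in $C^{\beta+1}$ on $[0,1]$, the derivative of this polynomial at $0$ is within $Cr^\beta$ of $f(x)$. Let $\hat f\in\mathcal N$ minimize the largest deviation from these values. Lemma A.3 gives $\sup_Q|\hat f-f|\le Cr^\beta$. Use $\hat\Psi=\Psi\circ\hat f$. ∎

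## D Proofs for Section 4

### D.1 Below the Threshold

**Proposition D.1.** Assume Attractor and $2\le\beta<\beta_*$. There is $z\in(0,1)^3$ with the following property. For every $\eta>0$, some $f_1\in\mathcal N(f_0,\eta)$ agrees with $f_0$ near $z$ and has stable planes $E_{f_1}$ that are $C^\infty$ near $z$.

*Proof.* Fix a non-integer $\gamma\in(\beta-1,\beta_*-1)$. By Lemma A.1(iii), $E=E_{f_0}$ is $C^\gamma$. Unless indicated otherwise, $U,J,S$ refer to $f_0$.

**(a) The tube.** By Lemma A.1(iv), there is $z\in(0,1)^3\setminus\Lambda$. Let $\Delta$ be a small open disc centered at $z$ and orthogonal to $f_0(z)$. The point $z$ is not periodic, and a neighborhood of it converges uniformly to $\Lambda$. So no orbit meets $\Delta$ twice if $\Delta$ is small.

Hence $(t,y)\mapsto U_ty$ is a diffeomorphism from $\mathbb R\times\Delta$ onto an open set $V$ disjoint from $\Lambda$. Denote its inverse by $(\mathsf t,\pi)$. For $\mathsf t(x)\geq0$, set
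$$s(x)=S_{\mathsf t(x)}(\pi x),\qquad j(x)=J_{\mathsf t(x)}(\pi x).$$
Let $V_\rho=\{x\in V:|\pi x-z|<\rho,\ \mathsf t(x)>1/\rho\}$. By Lemma A.2(ii), for small $\rho$ and $x\in V_\rho$, the ball $B_x=B(x,cs(x))$ lies in $V$. On this ball,
$$s\asymp s(x),\qquad j\asymp j(x),\qquad|D^k\pi|+|D^k\mathsf t|\le C_ks^{-k}\quad(k\ge1).\tag{4}$$
These constants do not depend on $\rho$.

Let $e$ be a unit normal of $E(z)$. It is tangent to $\Delta$. For small $\Delta$, there is a $C^1$ function $\psi_0$ on $\Delta$ that is constant along the line field $E\cap T\Delta$ and satisfies $\psi_0(z+ue)=u$. Extend it to $V$ as $\psi_0\circ\pi$. Then $\ker D\psi_0=E$, and $|\nabla\psi_0|\asymp1/j$ on the balls $B_x$.

**(b) Local approximation.** We claim that, for a small fixed $\rho$ and each $x\in V_\rho$, there is a smooth function $p_x$ on $B(x,\rho s(x))$ with
$$|p_x-\psi_0|\le\frac{Cs^{\gamma+1}}j,\qquad|D^kp_x|\le\frac{C_k}j\quad(k\ge1),\qquad\nabla p_x=\alpha\nabla\psi_0+O(s/j).\tag{5}$$
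Here and below, $\alpha$ denotes a function with values in $[c,C]$.

Let $w$ be a local unit vector field in $E$ orthogonal to $f_0$. It is $C^\gamma$. Follow its integral curve from $x$ inside $B_x$. The function $\psi_0$ keeps its value $u=\psi_0(x)$. The projection $\pi$ moves along the corresponding level curve with speed $\asymp1/s(x)$, because $DU_{-\mathsf t}$ maps $f_0$ to $f_0$ and multiplies areas in $E$ by $1/s$. That level curve reaches $z+ue$ within length $C\rho$. For small $\rho$, we thus find $x'\in B_x$ with
$$\pi x'=z+ue,\qquad|x'-x|\le C\rho s(x).$$

Let $\tilde w$ be the Taylor polynomial of $w$ at $x'$ of degree $\lfloor\gamma\rfloor$, and let $\Theta_\sigma$ be its local flow. Consider
$$(\tau,\xi,\sigma)\mapsto\Theta_\sigma\Big(U_{\mathsf t(x')+\tau}\big(z+(u+\xi/j(x'))e\big)\Big).$$
This map sends $0$ to $x'$. By Lemma A.2(i), its derivatives of each order are bounded on a fixed neighborhood of $0$, uniformly in $x$. At $0$, two partial derivatives are $f_0$ and $w$, and the third has distance at least $1/2$ from $E$. So the map is a chart whose inverse has uniformly bounded derivatives of each order.

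In this chart, set $p_x=u+\xi/j(x')$. The second bound in (5) follows. We have $p_x=\psi_0$ on the surface $\{\sigma=0\}$, and $\tilde w\cdot\nabla p_x=0$. Thus $\nabla p_x(x')=\nabla\psi_0(x')$. Since $E$ is Lipschitz, this gives the third statement in (5).

Each point of $B(x,\rho s(x))$ is joined to $\{\sigma=0\}$ by an integral curve of $w$ of length at most $C\rho s(x)$. For small $\rho$, this curve lies in $B_x$. Along it, $\psi_0$ is constant and
$$|w\cdot\nabla p_x|=|(w-\tilde w)\cdot\nabla p_x|\le Cs^\gamma/j.$$
Integration gives the first bound in (5). From now on, $\rho$ is fixed.

**(c) Gluing.** By (4), Whitney's covering construction gives a smooth partition of unity $(\chi_i)$ on $V_\rho$ with $|D^k\chi_i|\le C_ks^{-k}$. It is subordinate to balls $B(x_i,\rho s(x_i))$, $x_i\in V_\rho$, of bounded overlap. Let $\kappa$ be a smooth probability density supported in $(0,1)$. On $V_\rho$, set
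$$\psi_1=\sum_i\chi_ip_{x_i},\qquad\psi(x)=\int\kappa(\tau)\,\psi_1(U_\tau x)\,d\tau.$$
Since $\sum_iD^k\chi_i=0$ for $k\ge1$, the bounds (5) imply
$$|\psi_1-\psi_0|\le\frac{Cs^{\gamma+1}}j,\qquad|D^k\psi_1|\le\frac{C_ks^{1-k}}j\quad(k\ge1),\qquad\nabla\psi_1=\alpha\nabla\psi_0+O(s/j).\tag{6}$$
In unit time, $s$ and $j$ change by bounded factors and $\psi_0$ does not change. So (6) also holds for $\psi$. Moreover, integration by parts gives
$$f_0\cdot\nabla\psi=-\int\kappa'(\tau)\,(\psi_1-\psi_0)\circ U_\tau\,d\tau=O(s^{\gamma+1}/j).\tag{7}$$

**(d) The perturbation.** Let $t_*$ be large and set $\chi=\chi'(\pi)\chi''(\mathsf t-t_*)$. Here $\chi'$ is a smooth cutoff that equals $1$ within distance $\rho/4$ of $z$ and vanishes beyond $\rho/2$. The smooth function $\chi''$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\nu=\nabla\psi/|\nabla\psi|$, define
$$v=-\chi\,(f_0\cdot\nu)\,\nu,\qquad f_1=f_0+v,$$
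where $v$ is extended by zero. By (4), (6) and (7), we have $|v|\le Cs^{\gamma+1}$ and $|D^kv|\le C_ks^{-k}$, uniformly in $t_*$.

Fix $\beta'\in(\beta,\gamma+1)$. The Landau–Kolmogorov inequality on balls of radius $cs$ gives $s^k|D^kv|\le C_Ns^{(\gamma+1)(1-k/N)}$ for every $N>k$. Taking $N$ large, we get
$$|D^kv|\le C_ks^{\beta'-k}.\tag{8}$$

Let $\ell$ be the largest integer strictly below $\beta$. The field $v$ is smooth off $\Lambda$, and $s\le C\operatorname{dist}(\cdot,\Lambda)$ on $V_\rho$. So (8) shows that $v$ is $\ell$ times continuously differentiable, with derivatives vanishing on $\Lambda$.

To bound $|D^\ell v(x)-D^\ell v(y)|$, we may assume $D^\ell v(x)\neq0$, and $s(x)\ge s(y)$ if also $D^\ell v(y)\neq0$. Use (8) with $k=\ell+1$ if $|x-y|\le cs(x)$, and with $k=\ell$ otherwise. In both cases the bound is $Cs(x)^{\beta'-\beta}|x-y|^{\beta-\ell}$. Hence $\|v\|_\beta\le Ce^{-ct_*}$. For large $t_*$, the field $f_1$ lies in $\mathcal N(f_0,\eta)$ and satisfies (H1).

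**(e) The new stable planes.** Along an $f_1$-orbit that starts near $z$, (4) gives
$$|\dot\pi|+|\dot{\mathsf t}-1|\le Ce^{-c\max(\mathsf t,t_*)}.$$
Indeed, the left side vanishes while $\mathsf t\le t_*$ and is at most $C|v|/s$ afterwards. For large $t_*$, we therefore have $\dot{\mathsf t}\ge1/2$ and $|\pi-z|<\rho/4$ at all positive times. From time $t_*+3$ on, the orbit stays where $\chi=1$, and there $f_1\cdot\nabla\psi=0$.

Thus, near $z$, the function $\bar\psi=\psi\circ U_t^{f_1}$ does not depend on $t\ge t_*+3$. It is smooth and has nonzero gradient. If $u\in\ker D\bar\psi$, then $DU^{f_1}_tu\in\ker D\psi$. By (6) and Lemma A.1(ii), the angle between this vector and $E_{f_1}$ is at most $Ce^{-ct_*}$ for all large $t$. If $t_*$ is large, Lemma A.1(i) forces $u\in E_{f_1}$. So $E_{f_1}=\ker D\bar\psi$ near $z$. ∎

*Proof of Theorem 4.3.* Apply Proposition D.1 with smoothness $\max(\beta,2)$ and a sufficiently small radius. We obtain $f_1\in\mathcal N(f_0,\eta/2)$ satisfying (H1). Near $z$, choose a smooth unit field $w\in E_{f_1}$ orthogonal to $f_1$. By (H1), it satisfies (3). Apply Proposition B.1 to $\mathcal N(f_1,\eta/2)\subset\mathcal N$. ∎

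### D.2 Above the Threshold

Assume Attractor, Rough and $\beta>\beta_*$. Fix a periodic orbit $\mathcal O$ of $f_0$ in $\Lambda$ with $\beta(\mathcal O)<\beta$. Let $\eta$ be small and $f\in\mathcal N$. Now $U,J,S$ refer to $f$.

Fix $l_0\in\mathbb N$ such that the closed $2^{-l_0}$-neighborhood $Q'$ of $Q$ lies in the interior of $\mathcal M$. Call a unit vector $e$ *transverse at $y$* if $\operatorname{dist}(e,E_f(y))\ge1/2$. By Lemma A.1(ii), a unit normal of $E_{f_0}(x)$ is transverse at all points near $x$.

**Lemma D.2 (Search).** There are $c_2,\zeta>0$ and a procedure with the following properties. Its input consists of integers $0\le t_{\rm in}\le T$, a segment $I$, and sets $Z_t$ for the integers $t\in[t_{\rm in},T]$. Each $Z_t$ is a single point or $\mathcal O$. The procedure takes $O(T^2)$ readings at times at most $T$ and returns $\hat y\in I$.

Suppose that all readings have error at most $\zeta/2$. Suppose also that the direction of $I$ is transverse at a point $y^*\in I\cap\mathcal M$ with
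$$J_{t_{\rm in}}(y^*)|I|\le c_2,\qquad\operatorname{dist}(U_ty^*,Z_t)\le\zeta\quad\text{for all these }t.$$
Then $|\hat y-y^*|\le Ce^{-cT}$.

*Proof.* For $y\in I$, set $\rho=\rho_t(y)=J_t(y^*)|y-y^*|$ and $v=U_ty-U_ty^*$. If $\rho\le c_2\le c_1$, Lemma A.2(i) and Taylor's formula give
$$|v|\le C_2\rho,\qquad\operatorname{dist}(v,E_f(U_ty^*))\ge\rho/2-C\rho^2.$$
Let $p\in Z_t$ be nearest to $U_ty^*$. For small $c_2,\zeta,\eta$, we have $\operatorname{dist}(p+v,Z_t)\ge\rho/4$. If $Z_t=\mathcal O$, this uses Lemma A.1(ii) and the fact that $\mathcal O$ is a smooth embedded curve tangent to $E_{f_0}(p)$. So the distance $D_t(y)$ from the reading of $U_ty$ to $Z_t$ satisfies
$$\rho_t(y)/4-2\zeta\le D_t(y)\le C_2\rho_t(y)+2\zeta\qquad\text{if }\rho_t(y)\le c_2.\tag{9}$$

Decrease $\zeta$ so that $20\zeta\sup J_1\le c_2$. Let $\tau(y)$ be the first integer $t\in[t_{\rm in},T)$ with $D_t(y)>3\zeta$, or $T$ if there is none. Induction with (9) shows $\rho_t(y)\le c_2$ for all integers $t\in[t_{\rm in},\tau(y)]$. If $\tau(y)<T$, then also $\rho_{\tau(y)}(y)\ge\zeta/C_2$.

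Compute $\tau$ at $K_0+1$ equidistant points of $I$, and let $\hat y$ be a maximizer. If $\tau(\hat y)=T$, return $\hat y$. In that case $|\hat y-y^*|\le c_2/J_T(y^*)\le Ce^{-cT}$.

Otherwise, let $y'$ be the grid point nearest to $y^*$. Comparing $\rho_{\tau(y')}$ at $\hat y$ and at $y'$ gives
$$|\hat y-y^*|\le\frac{c_2C_2}\zeta\,|y'-y^*|\le\frac{|I|}4$$
for a large constant $K_0$. Replace $I$ by its points within distance $|I|/4$ of $\hat y$. This keeps $y^*$ and at least halves the length. Stop after $T$ rounds. ∎

**Lemma D.3 (Stable planes).** Let $x\in Q'$ and let $T$ be large. From $O(T^2)$ readings with error at most $\zeta/2$, taken at times at most $T$, one can compute a plane $\hat E(x)$ with $\angle(\hat E(x),E_f(x))\le Ce^{-cT}$.

*Proof.* Let $b_1,b_2,e$ be orthonormal with $b_1,b_2\in E_{f_0}(x)$. For $y$ near $x$, the plane $E_f(y)$ is spanned by vectors $b_i+a_i(y)e$ with $|a_i|\le1/2$. Let $\delta$ be small. By Peano's theorem, the problem
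$$u'(s)=a_i(x+sb_i+u(s)e),\qquad u(0)=0,$$
has a solution on $[0,\delta]$. Lemma A.1(ii) gives $|u(\delta)/\delta-a_i(x)|\le C\delta^\theta$.

The point $y^*=x+\delta b_i+u(\delta)e$ is joined to $x$ by a curve tangent to $E_f$. By (H1), $|U_ty^*-U_tx|\le C\delta\le\zeta/2$ for all $t\ge0$. Apply Lemma D.2 with $t_{\rm in}=0$, with $I=x+\delta b_i+[-\delta,\delta]e$, and with $Z_t$ the reading of $U_tx$. This determines $a_i(x)$ within $C(\delta^\theta+e^{-cT}/\delta)$. Take $\delta=e^{-cT/2}$. ∎

**Lemma D.4 (Reaching $\mathcal O$).** For every $\zeta'>0$, the following holds if $\eta$ and $r$ are small. Let $x\in Q$ and let $e$ be a unit normal of $E_{f_0}(x)$. Then there are $y^*\in x+[-r/2,r/2]e$ and an integer $t_{\rm in}\le C\log(1/r)$ such that
$$J_{t_{\rm in}}(y^*)\,r\le C,\qquad\operatorname{dist}(U_ty^*,\mathcal O)\le\zeta'\quad\text{for all }t\ge t_{\rm in}.$$

*Proof.* Let $t'$ be the first integer with $J_{t'}(x)r/2\ge c_1$. Set $G(\xi)=U_{t'}(x+\xi e/J_{t'}(x))$ for $|\xi|\le c_1$. By Lemmas A.1 and A.2,
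$$G(0)\in\mathcal M,\qquad\|G\|_2\le C,\qquad\operatorname{dist}\big(G'(0),E_{f_0}(G(0))\big)\ge1/4.$$
The curves with these three properties form a compact set in $C^1$. By (H2), each crosses the dense leaf $W^s(\mathcal O)$ transversally. Such a crossing persists under small changes of the curve and the field.

A finite subcover gives an integer $t''$ such that, for small $\eta$, each of these curves contains a point whose $f$-orbit stays within $\zeta'$ of $\mathcal O$ from time $t''$ on. Let $y^*$ be its preimage under $U_{t'}$, and set $t_{\rm in}=t'+t''$. Then $J_{t_{\rm in}}(y^*)\le CJ_{t'}(x)\le C/r$. By (H1), this also bounds $t_{\rm in}$. ∎

The next lemma is where $\beta>\beta(\mathcal O)$ and Rough are used. For a point $y$ and a unit vector $e$, define the set of *probes*
$$P(y)=\big\{y+2^{-l}(m/K)e\ \big|\ m,l\in\mathbb Z,\ |m|\le K,\ l_0\le l\le T\big\}.$$

**Lemma D.5 (Rigidity).** There is $K\in\mathbb N$ with the following property. Let $\eta\le1/K$ and $f,g\in\mathcal N$. Let $e$ be transverse at $y^*\in Q$, and assume $\operatorname{dist}(U_ty^*,\mathcal O)\le1/K$ for all $t\ge t_{\rm in}$. Let $k\ge1$ be an integer and $T\ge C(t_{\rm in}+k)$. If $\operatorname{dist}(g(y),E_f(y))\le\epsilon$ for all $y\in P(y^*)$, then
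$$|f(y^*)\times g(y^*)|\le Kb,\qquad b:=e^{Ct_{\rm in}-ck}+e^{C(t_{\rm in}+k)}\epsilon.$$

*Proof.* The constants $c,C$ in this proof do not depend on $K$ once $K$ is large. Set $a=\beta-1$, $\omega=f\times g$ and $\mu=|\omega(y^*)|$.

**(a) Rescaling.** Let $h$ be a large constant and $c_3$ a small one. For $0\le i\le k$ and $\xi\in[-1,1]$, set
$$t_i=t_{\rm in}+ih,\qquad y_i(\xi)=y^*+\frac{c_3\xi e}{J_{t_i}(y^*)},\qquad G_i=U_{t_i}\circ y_i,\qquad\omega_i=\frac{\operatorname{cof}DU_{t_i}(y_i)\,\omega(y_i)}{S_{t_i}(y^*)}.$$
Lemma A.2(i) gives $\|G_i\|_\beta\le C$, and the variational equations give $\|\omega_0\|_a\le Ce^{Ct_{\rm in}}$. Let $j_i=J_h(G_i(0))\ge2$ and $\sigma_i=S_h(G_i(0))$. Then
$$\omega_{i+1}(\xi)=M_i(\xi)\,\omega_i(\xi/j_i),\qquad M_i(\xi)=\sigma_i^{-1}\operatorname{cof}DU_h\big(G_i(\xi/j_i)\big).$$
By Lemmas A.1(i) and A.2(i), $\sup|M_i|\le C_0j_i/\sigma_i$, with $C_0$ independent of $h$.

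**(b) Contraction.** For $f=f_0$ and points of $\mathcal O$, we have
$$J_h^{1-a}/S_h\asymp e^{-h\chi_u(\beta-\beta(\mathcal O))}.$$
Fix $h$ such that $C_0J_h^{1-a}/S_h\le1/16$ there. By continuity, $j_i^{-a}\sup|M_i|\le1/8$ for large $K$. Moreover, $\|M_i\|_a\le C$.

Expand $[\omega_{i+1}]_a$ by the Leibniz rule. The term containing $[\omega_i]_a$ has coefficient at most $1/8$. All other terms, and the remaining parts of $\|\omega_{i+1}\|_a$, are bounded by constant multiples of sup-norms of derivatives of $\omega_i$ of order strictly below $a$. By interpolation, these sup-norms are at most $\delta\|\omega_i\|_a+C_\delta\sup|\omega_i|$ for any $\delta>0$. Therefore
$$\|\omega_{i+1}\|_a\le\tfrac14\|\omega_i\|_a+C\sup|\omega_i|.$$

Let $\Xi_i=\{\xi\in[-1,1]:y_i(\xi)\in P(y^*)\}$. This set contains $0$ and is $2/K$-dense. To see this, use the $l$ with $2^{-l}J_{t_i}(y^*)/c_3\in[1,2)$, which lies in $[l_0,T]$ by the choice of $c_3$ and the bound on $T$. Hence $\sup|\omega_i|\le\max_{\Xi_i}|\omega_i|+2\|\omega_i\|_a/K$. For large $K$, we obtain
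$$\|\omega_{i+1}\|_a\le\tfrac12\|\omega_i\|_a+C\max_{\Xi_i}|\omega_i|.\tag{10}$$

**(c) Values at the probes.** At a probe $y$, the vector $\omega(y)$ is within $C\epsilon$ of a vector normal to $E_f(y)$. The matrix $\operatorname{cof}DU_t(y)$ maps normals to normals and multiplies their length by $S_t(y)$. Also, $S_{t_i}(y_i(\xi))\asymp S_{t_i}(y^*)$ by Lemma A.2. For $\xi\in\Xi_i$, this gives
$$|\omega_i(\xi)|\le C(\mu+e^{-ci}+e^{Ct_i}\epsilon).$$
Iterating (10), we get $\|\omega_k\|_a\le C(\mu+b)$. The same observations yield
$$|\omega_k(0)|\ge\mu-Cb,\qquad\operatorname{dist}\big(\omega_k(\xi),E_f(G_k(\xi))^\perp\big)\le Cb\quad(\xi\in\Xi_k).\tag{11}$$

**(d) Compactness.** Suppose the lemma fails for every large $K$, and take counterexamples with $K\to\infty$. Then $f\to f_0$ and $b/\mu\to0$. As $\mu$ is bounded, $k\to\infty$.

By Arzelà–Ascoli, along a subsequence $G_k$ converges in $C^1$ to a $C^\beta$ curve $G$, and $\omega_k/\mu$ converges uniformly to a $C^a$ function $\bar\omega$. We have $p:=G(0)\in\mathcal O$ and $|G'(0)|\ge c_3/2$. Passing to the limit in Lemma A.2(i) gives
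$$|U^{f_0}_{-s}G(\xi)-U^{f_0}_{-s}p|\le Ce^{-cs}|\xi|\qquad\text{for all }s\ge0.$$
So $G$ parametrizes the strong unstable manifold of $p$ near $p$.

By (11) and Lemma A.1(ii), $\bar\omega(0)\ne0$ and $\bar\omega(\xi)\perp E_{f_0}(G(\xi))$ for all $\xi$. Thus $E_{f_0}$ is $C^a$ along this manifold near $p$. Since $a>\beta(\mathcal O)-1$, this contradicts Rough. ∎

*Proof of Theorem 4.4.* **Design.** Take $\zeta$ from Lemma D.2 and $K$ from Lemma D.5. Apply Lemma D.4 with $\zeta'=\min(\zeta,1/K)$, and let $\eta$ be small enough for all these lemmas. Set $T=\lceil A\log n\rceil$ with a large constant $A$. Use readings with $N\asymp\log n$ such that, with probability at least $1-n^{-\beta}$, all have error at most $\zeta/2$. We work on this event.

Partition $Q$ into cells of side $r$. For each cell, with center $x$ and unit normal $e$ of $E_{f_0}(x)$, proceed as follows.

1. Split $x+[-r/2,r/2]e$ into a large constant number of equal segments $I$.
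2. For each $I$ and each $t_{\rm in}\in\{0,\dots,T\}$, run Lemma D.2 with $Z_t=\mathcal O$.
3. For each returned point $\hat y$, compute $\hat E(y)$ at all $y\in P(\hat y)\subset Q'$ by Lemma D.3.

Each cell has $O(T^2)$ probes, so it needs $O(T^4)$ readings and $O(\log^5n)$ observations. We can therefore take $r\asymp(\log^5(n)/n)^{1/3}$.

**Estimator.** Let $\hat f\in\mathcal N$ minimize the maximum of $\operatorname{dist}(\hat f(y),\hat E(y))$ over all probes. Since $f(y)\in E_f(y)$, Lemma D.3 gives
$$\operatorname{dist}(\hat f(y),E_f(y))\le Ce^{-cT}\qquad\text{at every probe}.\tag{12}$$

Fix a cell and take $y^*$ and $t_{\rm in}\le C\log n$ from Lemma D.4. One of the runs in step 2 satisfies the hypotheses of Lemma D.2, so it returns $\hat y$ with $|\hat y-y^*|\le Ce^{-cT}$. By Lemma A.1(ii), (12) then also holds on $P(y^*)$, with a smaller $c$.

Apply Lemma D.5 with $g=\hat f$. First choose $k\asymp\log n$ such that $e^{Ct_{\rm in}-ck}\le n^{-\beta}$. Then choose $A$ so large that $T\ge C(t_{\rm in}+k)$ and the second term of $b$ is at most $n^{-\beta}$.

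Every cell thus contains a point where $|f\times\hat f|\le Cn^{-\beta}$. Lemma A.3 gives $\sup_Q|f\times\hat f|\le Cr^\beta$. Both fields are close to $f_0$, which has no zero on $Q$. Hence $\sup_Q|\mathrm{dir}(\hat f)-\mathrm{dir}(f)|\le Cr^\beta$, which proves the upper bound.

**Lower bound.** Take $M\ge cr^{-3}$ disjoint balls $B(z_k,r)\subset Q$ and unit vectors $w_k\perp f_0(z_k)$. Let $\varphi$ be smooth and compactly supported in $B(0,1)$, with $\varphi(0)=1$. For small $\lambda$, the $2^M$ fields
$$f_\vartheta=f_0+\lambda r^\beta\sum_k\vartheta_k\,\varphi\big((\cdot-z_k)/r\big)\,w_k,\qquad\vartheta\in\{0,1\}^M,$$
lie in $\mathcal N$. Their directions are $cr^\beta$-separated in sup-norm.

Trajectories of two such fields with a common initial condition coincide until they reach $Q$, and stay in $\mathcal M$ afterwards. By Noise, all pairwise divergences are at most $Cn$, for every design. By Fano's inequality, every test has error probability at least $1-(Cn+\log2)/(M\log2)$. This is at least $1/2$ for $r=cn^{-1/3}$. ∎

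### D.3 Genericity

*Proof of Proposition 4.2.* It suffices to work in a small neighborhood in $C^\infty_b$ on which all periodic orbits of the attractor continue. Fix such an orbit $\mathcal O_f$, a continuously chosen point $p_f\in\mathcal O_f$, a rational $a$, and $N\in\mathbb N$. By invariance, the choice of the point on the orbit does not affect Rough.

Let $X$ be the set of $f$ with $\beta(\mathcal O_f)-1<a$ and the following property: a unit normal of $E_f$, as a function of arclength in $[-1/N,1/N]$ along the strong unstable manifold of $p_f$, has $\|\cdot\|_a\le N$. The fields violating Rough lie in countably many sets of this form.

Hölder norms are lower semicontinuous under uniform convergence. So $X$ is relatively closed in the open set $\{\beta(\mathcal O_f)-1<a\}$. It remains to show that $X$ has no interior point.

Suppose $f$ is one, and write $\mathcal O,p$ for $\mathcal O_f,p_f$. A small perturbation in a flow box, dilating the cross-sections around $\mathcal O$, adds the same number to $\chi_s$ and $\chi_u$. We may therefore assume that $\gamma:=1+|\chi_s|/\chi_u$ is not an integer.

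By (H2), the strong unstable manifold of $p$ contains a point $q\in W^s(\mathcal O)\setminus\mathcal O$. Choose a flow box that avoids $\mathcal O$ and is crossed by the orbit of $q$ exactly once, at positive times. Perturb $f$ in this box by a small rotation of the cross-sections around that orbit. We obtain $f'\in X$ with the same orbit through $q$ and the same local strong unstable manifold of $p$. The planes $E_f$ and $E_{f'}$ agree on $\mathcal O$ and on the part of the orbit of $q$ after the box. Hence they differ at $q$.

Let $H$ be the cross product of their unit normals along the local strong unstable manifold. It is $C^a$ near $p$. Let $t$ be a large multiple of the period and $q_t=U_{-t}q$, so that $|q_t-p|\asymp e^{-\chi_ut}$.

Take a unit vector in $E_{f'}(q_t)$ orthogonal to $f(q_t)$, and apply $DU_t$. Its distance from $E_f$ is multiplied by $J^f_t(q_t)\asymp e^{\chi_ut}$. The component of its image orthogonal to $f$ has length $\asymp S^{f'}_t(q_t)\asymp e^{\chi_st}$. Both estimates follow from Lemma A.1(ii), since the backward orbit of $q$ approaches $\mathcal O$ exponentially. The angle between the two planes at $q$ is a fixed positive number. Therefore
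$$|H(q_t)|\asymp e^{(\chi_s-\chi_u)t}\asymp|q_t-p|^\gamma.$$

By Taylor's theorem, a $C^a$ function of one variable $\xi$ is, near $0$, either of exact order $|\xi|^m$ for an integer $m$ or $O(|\xi|^a)$. Both are impossible here, because $\gamma<a$ and $\gamma$ is not an integer. ∎
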